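# Josephus Codebooks: The Optimal Exponent of Self-Predictive Quantization for Moving-Average User States

Claude

*Autonomous unpublished manuscript*

## Abstract

TADT-CSA (Gao et al. 2025) compresses a $d$-dimensional user state into one of $N$ codes. It bounds the value loss by a quantization term of order $N^{-1/d}$ plus the errors of a reward predictor and a next-code predictor. We determine how small these errors can be together in a simple user model. The state is a deterministic moving average of item embeddings with decay $p/q$, where $2\le p<q$ are coprime. The items form a grid with $p+q-1$ values per coordinate, and errors are averaged over uniform states and items. Let $\alpha=\ln(q/p)/\ln p$. We construct a codebook with reward error $O(N^{-1/d})$ and transition error $O(N^{-\alpha/d})$. Conversely, once the reward error is below a fixed constant, the transition error is $\Omega(N^{-\alpha/d}/\ln N)$. This holds in every dimension for quantizers with convex cells, and in dimension one for every encoder of the current state, including randomized ones. For decay $0.9$, the exponent is about $0.048/d$. Hence no bound that charges for both errors can guarantee a polynomial rate whose exponent depends only on the dimension.

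## Introduction

Discrete state representations are often trained to predict the reward and their own next value. Gao et al. (2025) use this design in the Contrastive State Abstraction (CSA) module of a Decision Transformer for recommendation. For $N$ codes in dimension $d$, their Theorem 1 states that

$$
V_{\pi^*}(s)-V_{\pi_\Theta}(s)\le \frac{2}{(1-\gamma)^2}\Big(\varepsilon_r+\kappa N^{-1/d}+\frac{\gamma N\varepsilon_{\mathcal P}}{1-\gamma}\Big). \tag{1}
$$

Here $\varepsilon_r$ and $\varepsilon_{\mathcal P}$ are the largest reward and transition prediction errors, and $\kappa$ collects Lipschitz and density constants. The middle term is the classical quantization rate (Zador 1982).

One might hope that good predictors make the whole bound decay at this rate. However, the transition predictor has a moving target. A finer codebook tells it more about the present state, but also asks it to say more about the next one.

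We therefore study a much more favorable form of (1). We remove the factor $N$, replace maxima by averages, and optimize the encoder together with both predictors. We do this for a user whose state is an exponential moving average of consumed items. This system is linear and contracting, and it satisfies the regularity assumptions behind (1). Even so, the best rate is governed by the arithmetic of the decay factor.

We make three contributions for this model.

- We construct the *Josephus codebook*, whose transition error is $O(N^{-\alpha/d})$. The error of a uniform codebook does not tend to zero.
- We show that, up to one logarithm, no quantizer with convex cells and small reward error does better, in any dimension.
- In dimension one, we extend the lower bound to all measurable randomized encoders of the state. It therefore covers arbitrarily large networks followed by Gumbel sampling.

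These results limit the prediction errors, and thus what bounds like (1) can certify. They are not lower bounds on the regret of a policy.

## Problem Formulation

Fix $d\ge1$ and coprime integers $2\le p<q$. Put

$$
\lambda=\frac pq,\qquad \alpha=\frac{\ln(q/p)}{\ln p}.
$$

The moving-average Markov Decision Process (MDP) has the following components.

- **Action space.** The catalog is $\mathcal A=\{1-p,\dots,q-1\}^d$. Item $a$ has embedding $v_a=a/(q-p)$.
- **State space.** $\mathcal S=D^d$ is the convex hull of the embeddings, where $D=[\frac{1-p}{q-p},\frac{q-1}{q-p}]\supseteq[0,1]$. Let $\ell$ be the length of $D$ and $o$ the center of $\mathcal S$.
- **Transition.** The next state is $T_as=\lambda s+(1-\lambda)v_a=(ps+a)/q$.
- **Reward.** The reward is the user–item affinity $r(s,a)=\frac12+\frac{2}{d\ell^2}\langle s-o,v_a-o\rangle\in[0,1]$.
- **Discount factor.** Any $\gamma\in(0,1)$ is allowed.

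The reward is Lipschitz. So is the optimal action value, because trajectories driven by the same items approach each other geometrically.

An *$N$-code abstraction* has three parts. A measurable encoder $f$ assigns to each state a distribution on $\{1,\dots,N\}$. A reward predictor $g(c,a)$ returns a number. A transition predictor $h(c,a)$ returns a distribution on codes. For $(s,a)$ uniform on $\mathcal S\times\mathcal A$ and $c\sim f(s)$, define

$$
L_r=\mathbb E\,|r(s,a)-g(c,a)|,\qquad
L_{\mathcal P}=\mathbb E\,\mathrm{TV}\big(f(T_as),h(c,a)\big),
$$

where TV is total variation distance. For deterministic encoders these are the local losses of Delgrange, Nowé and Pérez (2022), and $L_{\mathcal P}$ is the probability of predicting the wrong next code. Any data density bounded above and away from zero gives the same losses up to constants.

We call $f$ a *convex quantizer* if it is deterministic and every cell $f^{-1}(c)$ is convex. Nearest-neighbor and maximum-inner-product assignment of an affine state embedding are examples, with ties broken by index.

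For deterministic $f$ and $N\ge2$, the errors in (1) satisfy

$$
\varepsilon_r\ge L_r,\qquad N\varepsilon_{\mathcal P}\ge L_{\mathcal P}. \tag{2}
$$

Indeed, the proof of (1) uses $\varepsilon_{\mathcal P}$ as an entrywise error between next-code distributions, which gives $N\varepsilon_{\mathcal P}\ge2L_{\mathcal P}$. Its statement compares with next-state probabilities instead. Under that reading $\varepsilon_{\mathcal P}\ge1/2$ here, since two states in one cell can have probabilities $1$ and $0$.

Throughout, $C$ denotes a positive constant that depends only on $p,q,d$ and may change between occurrences.

## Method

We first construct the codebook and then state the matching lower bound. The proofs are in the Appendix.

### The Josephus Codebook

Consider one coordinate. The next code is predictable if every preimage $T_a^{-1}\beta$ of a cell boundary $\beta$ is again a boundary. A uniform grid fails this test, because multiplication by $q/p$ does not preserve it.

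We correct the grid by iterating the map

$$
\tau(j)=\lceil qj/p\rceil,\qquad j\in\mathbb Z,
$$

which is known from the Josephus problem (Odlyzko and Wilf 1991). At depth $n\ge1$, the boundaries are

$$
\beta_j=\frac{\tau^n(j)}{q^n},\qquad j\in\mathbb Z. \tag{3}
$$

The cells are the nonempty sets $[\beta_j,\beta_{j+1})\cap D$. In dimension $d$ we take their products. For example, with $\lambda=2/3$ and $n=2$, the boundaries in $[0,1]$ are $0,\frac39,\frac59,\frac89,1$.

There are $p^n$ boundaries per unit length, and each preimage of a boundary lies within $q^{-n}$ of a boundary. The mispredicted fraction is therefore of order $(p/q)^n=(p^n)^{-\alpha}$.

The codebook can be implemented by maximum inner product with the embedding $(s,1)$. Choose affine scores whose consecutive differences are $s-\beta_j$, and add the scores across coordinates.

### Theoretical Analysis

**Theorem 1.** *In the moving-average MDP, for every $N\ge2$ there is an $N$-code abstraction with a convex quantizer such that*

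$$
L_r\le CN^{-1/d},\qquad L_{\mathcal P}\le CN^{-\alpha/d}.
$$

**Theorem 2.** *Consider an $N$-code abstraction of the moving-average MDP with $N\ge2$. Suppose that either*

*(a) its encoder is a convex quantizer, or*

*(b) $d=1$, with no restriction on the encoder.*

*Then*

$$
L_r+N^{\alpha/d}(\ln N)\,L_{\mathcal P}\ge 1/C.
$$

The lower bound rests on a forced merging of cells. When $p^n$ is somewhat larger than $N^{1/d}$, a typical cell contains two states whose difference lies in $p^{-n}\mathbb Z^d$. Different sequences of $n$ items take these states to exactly the same point, so the predictor must give the same answer for both sequences. Chaining these equalities shows that, if errors are rare, a typical cell after $n$ steps is much longer than a typical cell at the start. This is impossible, because the two states have almost the same distribution.

For convex cells, we measure length along lattice directions. General encoders have no such geometry, and we use a conditional entropy in its place.

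**Corollary 3.** *Let $\mathcal E(N)$ be the infimum of $L_r+L_{\mathcal P}$ over $N$-code abstractions of the moving-average MDP with convex quantizers. For $N\ge2$,*

$$
\frac{N^{-\min(1,\alpha)/d}}{C\ln N}\le\mathcal E(N)\le CN^{-\min(1,\alpha)/d}.
$$

*For $d=1$, the same bounds hold for the infimum over all encoders.*

By (2), the lower bound also applies to the right side of (1), up to a factor depending on $\gamma$. It applies equally to any sharpened bound that dominates a fixed positive multiple of $L_r+L_{\mathcal P}$. The exponent is below $1/d$ exactly when $q<p^2$, and it tends to zero along $q=p+1$. Thus, already for $d=1$, no positive exponent works for all of these MDPs.

## Evaluation

All comparisons in this section are analytical.

### Baseline

The uniform codebook attains the quantization rate, but it cannot predict itself.

**Proposition 4.** *If each coordinate of $\mathcal S$ is split into $m\ge q$ equal intervals, every transition predictor has $L_{\mathcal P}\ge1/(4pq)$.*

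### Ablation Study

Each of the following changes removes the obstruction.

- **Numerator one.** If we allow $p=1$, then $T_a^{-1}$ maps the grid $m^{-1}\mathbb Z$ into itself. The uniform codebook then has $L_{\mathcal P}=0$.
- **A metric loss.** If a wrong code is charged by its Euclidean distance from the right one, the uniform codebook has error $O(N^{-1/d})$.
- **Memory.** The recurrent code $\hat s_{t+1}=\mathrm{round}(T_{a_t}\hat s_t)$, started at $\mathrm{round}(s_0)$, predicts itself exactly. By contraction it stays within $O(N^{-1/d})$ of the state. Like (1), Theorem 2 concerns encoders of the current state. It does not cover conditioning on trajectory signals such as the temporal advantage score.
- **Control alone.** It is optimal to recommend, in each coordinate, the extreme value on the same side of $o$ as the state. So $2^d$ codes suffice to act optimally, and the slow rate is a cost of certifying through next-code prediction.

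### Parameter Sensitivity

The last column gives the asymptotic factor by which $N$ must grow, when $d=1$, for each halving of $\mathcal E(N)$.

| Decay $\lambda$ | Items per coordinate | $\alpha$ | $2^{1/\alpha}$ |
|---|---|---|---|
| $2/3$ | 4 | 0.585 | 3.3 |
| $3/4$ | 6 | 0.262 | 14 |
| $4/5$ | 8 | 0.161 | 74 |
| $9/10$ | 18 | 0.048 | $1.9\times10^{6}$ |
| $19/20$ | 38 | 0.017 | $1.9\times10^{17}$ |

## Related Work

### State Abstraction

Abel, Hershkowitz and Littman (2016) bound the value lost by approximate abstractions, and (1) builds on their work. Gelada et al. (2019) and Delgrange, Nowé and Pérez (2022) give guarantees in terms of averaged reward and transition losses. Nakhaei et al. (2026) give a recent bound with maximum errors. These guarantees take the prediction errors as inputs. We study the smallest errors available at a given codebook size.

### Finite Models of Dynamical Systems

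Fan and Tarraf (2015) study exactly self-predictive partitions for stable linear systems with finitely many inputs. They construct one on an invariant set when the closure of the set of forced responses is disconnected. In our model that closure is the whole cube.

The closest quantitative work we know is that of Delimpaltadakis and Gleizer (2025). They prove rate–distortion lower bounds for abstractions of autonomous systems. Their distortion is Euclidean, and their exponent depends only on the dimension. We know of no earlier sharp exponent for next-code error in systems like ours.

### Sources of the Techniques

Iterated ceiling maps and their rescaled limits are studied by Odlyzko and Wilf (1991) and, for rational base numeration, by Akiyama, Frougny and Sakarovitch (2008). The telescoping in Lemma 1 is that of the simulation lemma (Kearns and Singh 2002). The volume estimate in the proof of Theorem 2(a) is Blichfeldt's (1914) principle. Lemma 3 adapts the averaging argument of Coulhon and Saloff-Coste (1993) to conditional entropy.

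## Conclusion

For moving-average user states with decay $p/q$ and a grid catalog, we determined the best joint reward and transition error up to one logarithm. It is $N^{-\min(1,\alpha)/d}$ for convex quantizers in every dimension, and for all state encoders in dimension one. We leave open whether the logarithm can be removed and whether nonconvex cells improve the exponent when $d\ge2$. Noisy transitions and irrational decays are not treated.

## Appendix

We write $P=p^n$ and $Q=q^n$, so that $\lambda^n=P/Q=P^{-\alpha}$. Entropies use natural logarithms.

### Proof of Theorem 1

We work in one coordinate first.

**Size of the cells.** The map $\tau$ is strictly increasing, and $\tau(j+pk)=\tau(j)+qk$ for all integers $j,k$. Hence

$$
\tau^t(j+p^tk)=\tau^t(j)+q^tk\qquad(t\ge0). \tag{4}
$$

The boundaries (3) are therefore strictly increasing, with $\beta_{j+P}=\beta_j+1$. At most $(\ell+2)P$ cells meet $D$.

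Since $0\le\tau(j)-j/\lambda<1$, telescoping gives

$$
0\le P\beta_j-j=\lambda^n\tau^n(j)-j\le\sum_{t=1}^n\lambda^t\le\frac{\lambda}{1-\lambda}.
$$

Every cell thus has length at most $1/((1-\lambda)P)$.

**Preimages of boundaries.** Given $j$ and $a$, let $j'=\tau(j)-ap^{n-1}$. By (4),

$$
T_a^{-1}\beta_j=\frac{\tau^n(j)-aq^{n-1}}{pq^{n-1}}=\frac1Q\cdot\frac qp\,\tau^{n-1}(j').
$$

On the other hand, $\beta_{j'}=Q^{-1}\lceil\frac qp\tau^{n-1}(j')\rceil$. Therefore

$$
0\le\beta_{j'}-T_a^{-1}\beta_j<1/Q. \tag{5}
$$

**The predictors.** Let $s_i$ be the leftmost point of cell $i$. Predict the code of $T_as_i$. If this is wrong for a state $s$ in cell $i$, then some $j$ satisfies

$$
\beta_i\le s_i<T_a^{-1}\beta_j\le s.
$$

By (5), $\beta_{j'}>\beta_i$, so $\beta_{j'}\ge\beta_{i+1}$. Applying (5) again gives $s>\beta_{i+1}-1/Q$. Errors are thus confined to a set of length at most $1/Q$ in each cell.

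For the product codebook, a union bound over coordinates gives $L_{\mathcal P}\le CP/Q=CP^{-\alpha}$. Predicting the reward of a fixed point of each cell gives $L_r\le C/P$.

Choose the largest $n\ge1$ with $((\ell+2)p^n)^d\le N$. Then $P\ge N^{1/d}/C$, and the theorem follows. If there is no such $n$, then $N\le C$ and a single code suffices. ∎

### Setup for Theorem 2

Adding unused codes changes neither loss, so it suffices to treat $N$ larger than a constant depending on $p,q,d$. Let $n$ be the least integer with

$$
P=p^n\ge20N^{1/d}.
$$

Then $n\le C\ln N$ and $N^{\alpha/d}\le\lambda^{-n}\le CN^{\alpha/d}$. We may assume $\lambda^n\le1/2$.

Let $x$ be uniform on $\mathcal U=[0,1)^d$, and let $c\sim f(x)$. Independently, let $j$ be uniform on $\mathcal B=\{0,\dots,Q-1\}^d$. Put

$$
y=\lambda^nx+j/Q.
$$

**Lemma 1.** *The point $y$ lies in $\mathcal S$, and its density equals $1$ on $[\lambda^n,1)^d$. There are code distributions $h_j(c)$, depending only on $j$ and $c$, such that*

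$$
\eta:=\mathbb E\,\mathrm{TV}\big(f(y),h_j(c)\big)\le CnL_{\mathcal P}.
$$

*Proof.* Draw $b_0,\dots,b_{n-1}$ independently and uniformly from $\{0,\dots,q-1\}^d$, independently of $(x,c)$. Starting from $\bar x_0=0$, define coordinatewise

$$
a_t=b_t-\lfloor p\bar x_t\rfloor,\qquad
\bar x_{t+1}=T_{a_t}\bar x_t=\frac{\{p\bar x_t\}+b_t}{q},
$$

where braces denote fractional parts. Then $\bar x_t\in\mathcal U$ and $a_t\in\mathcal A$.

Multiplication by $p$ permutes the residues modulo $q^t$. By induction, $\bar x_t$ is uniform on $q^{-t}\mathbb Z^d\cap\mathcal U$. We may therefore take $j=Q\bar x_n$. There are $Q^d$ sequences $(b_t)$ and $Q^d$ values of $j$, so $j$ determines the item sequence.

Apply the same items to $x$. The resulting states are $x_t=\bar x_t+\lambda^tx\in\mathcal S$, and $x_n=y$. The coordinates of $x_t$ are independent, each with density

$$
s\longmapsto p^{-t}\,\#\{k\in\mathbb Z:\ 0\le k<q^t,\ q^ts-p^t<k\le q^ts\}.
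$$

This is at most $1$, with equality on $[\lambda^t,1)$. In particular, the law of $(x_t,a_t)$ is at most $C$ times the uniform law on $\mathcal S\times\mathcal A$.

Let $\pi_1=h(c,a_0)$ and $\pi_{t+1}=\sum_b\pi_t(b)h(b,a_t)$, and set $h_j(c)=\pi_n$. We have $\mathbb E\,\mathrm{TV}(f(x_1),\pi_1)\le CL_{\mathcal P}$. Total variation is convex and does not increase under a Markov kernel, so

$$
\mathrm{TV}(f(x_{t+1}),\pi_{t+1})\le\sum_bf(x_t)(b)\,\mathrm{TV}\big(f(x_{t+1}),h(b,a_t)\big)+\mathrm{TV}(f(x_t),\pi_t).
$$

The first term on the right has expectation at most $CL_{\mathcal P}$. Summing over $t$ proves the lemma. ∎

**Lemma 2.** *There are points $\zeta(c)\in\mathcal S$ such that $\delta:=\mathbb E\|x-\zeta(c)\|_1\le CL_r$.*

*Proof.* Let $\zeta(c)$ minimize $s\mapsto\mathbb E_a|r(s,a)-g(c,a)|$ over $\mathcal S$. The vectors $v_a-o$ span $\mathbb R^d$, so $z\mapsto\mathbb E_a|\langle z,v_a-o\rangle|$ is a norm. Hence

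$$
\|s-\zeta(c)\|_1\le C\,\mathbb E_a|r(s,a)-r(\zeta(c),a)|\le2C\,\mathbb E_a|r(s,a)-g(c,a)|.
$$

Now put $s=x$ and take expectations. ∎

Define

$$
\xi=\lambda^{-n}\eta+\delta.
$$

By the two lemmas, $\xi\le C\big(L_r+N^{\alpha/d}(\ln N)L_{\mathcal P}\big)$. **It remains to bound $\xi$ below by a positive constant.**

We may assume $\xi\le1$, so that $\eta\le\lambda^n$. Below, $o(1)$ denotes a quantity tending to zero as $N\to\infty$, uniformly over such abstractions. In particular, $\lambda^n\ln^2N=o(1)$.

### Proof of Theorem 2(a)

**A length for each cell.** Let $A_c=f^{-1}(c)\cap\mathcal U$, which is convex. Define

$$
\mu_c=\sup\{t\ge0:\ tu\in A_c-A_c\text{ for some }u\in\mathbb Z^d\setminus\{0\}\}\le1,
$$

with $\mu_c=0$ if $A_c$ is empty. For $t>\mu_c$, the set $A_c$ injects into $\mathbb R^d/t\mathbb Z^d$. Hence $\operatorname{vol}(A_c)\le\mu_c^d$.

Call $c$ *long* if $\mu_c>4/P$, and *short* otherwise. Then

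$$
\Pr(f(x)\text{ is short})\le N(4/P)^d\le1/5. \tag{6}
$$

Put $\bar\mu_c=\max(\mu_c,4/P)$ and $Y=\bar\mu_{f(x)}/\bar\mu_{f(y)}\le P$. By Lemma 1, the laws of $x$ and $y$ are within $d\lambda^n$ in total variation. Therefore

$$
|\mathbb E\ln Y|\le d\lambda^n\ln P=o(1). \tag{7}
$$

**A long cell makes the predictor nearly periodic.** Fix a long code $c$ with $\operatorname{vol}(A_c)>0$. Let $\eta_c,\delta_c,\xi_c$ be the versions of $\eta,\delta,\xi$ conditioned on $f(x)=c$.

Let $k=\lfloor P\mu_c/4\rfloor\ge P\mu_c/8$. Since $2k/P<\mu_c$, convexity gives a nonzero $u\in\mathbb Z^d$ and points $s_0,s_1\in A_c$ with

$$
s_1-s_0=2w/P,\qquad w=ku.
$$

The set $A'=(A_c+s_0)/2$ and its translate $A'+w/P=(A_c+s_1)/2$ both lie in $A_c$. Each has volume $2^{-d}\operatorname{vol}(A_c)$.

Write $\mathrm{err}(s,j)=\mathrm{TV}(f(\lambda^ns+j/Q),h_j(c))$. The identity

$$
\lambda^n(s+w/P)+j/Q=\lambda^ns+(j+w)/Q
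$$

shows that, for $s\in A'$ and $j,j+w\in\mathcal B$,

$$
\mathrm{TV}(h_j(c),h_{j+w}(c))\le\mathrm{err}(s+w/P,j)+\mathrm{err}(s,j+w).
$$

Average over $s\in A'$ and sum over $j$. Then apply the triangle inequality along $j,j+w,\dots,j+mw$, which stays in $\mathcal B$ if its endpoints do. For every integer $m\ge1$, this gives

$$
Q^{-d}\sum_{j:\ j,\,j+mw\in\mathcal B}\mathrm{TV}(h_j(c),h_{j+mw}(c))\le2^{d+1}m\eta_c. \tag{8}
$$

Similarly, averaging $\|w\|_1/P\le\|s-\zeta(c)\|_1+\|s+w/P-\zeta(c)\|_1$ over $A'$ gives

$$
\|w\|_1/Q\le2^{d+1}\lambda^n\delta_c. \tag{9}
$$

**The next cell is longer.** Still conditioning on $f(x)=c$, let $y'=y+mw/Q$. The points $y$ and $y'$ both lie in $A_{f(y)}$ unless one of three events occurs.

1. $j+mw\notin\mathcal B$. By (9), this has probability at most $2^{d+1}m\lambda^n\delta_c$.
2. $j+mw\in\mathcal B$, but $y$ or $y'$ is outside $\mathcal U$. Then a coordinate of $j$ or $j+mw$ exceeds $Q-P$. This has probability at most $2d\lambda^n$.
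3. $j+mw\in\mathcal B$, but $f(y)\ne f(y')$. Then $\mathrm{err}(x,j)+\mathrm{TV}(h_j(c),h_{j+mw}(c))+\mathrm{err}(x,j+mw)\ge1$. By (8), this has probability at most $(2+2^{d+1}m)\eta_c$.

With $C_1=2^{d+2}$, the total probability is at most $C_1m\lambda^n\xi_c+2d\lambda^n$. Outside these events,

$$
\mu_{f(y)}\ge mk/Q\ge m\lambda^n\mu_c/8,
$$

so $Y\le8/(m\lambda^n)$. Given $t>0$, take $m=\lceil8/(t\lambda^n)\rceil$ and average over long codes. We obtain

$$
\Pr(Y>t,\ f(x)\text{ is long})\le\frac{8C_1\xi}{t}+(C_1+2d)\lambda^n. \tag{10}
$$

**Combining the bounds.** If $f(x)$ is short, then $Y\le1$. Hence (10) gives

$$
\mathbb E(\ln Y)_+=\int_1^P\Pr(Y>t)\,\frac{dt}t\le8C_1\xi+o(1).
$$

By (6) and (10), $\Pr(Y\le\frac12)\ge\frac45-16C_1\xi-o(1)$. Together with (7), these imply

$$
0\le8C_1\xi-(\ln2)\big(\tfrac45-16C_1\xi\big)+o(1).
$$

Thus $\xi\ge1/(40C_1)$ for large $N$. ∎

### Proof of Theorem 2(b)

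We first show that a distribution with many approximate periods has large entropy. The factor $\rho$ in the conclusion is essential.

**Lemma 3.** *Let $(X,B)$ take finitely many values, with $X\in\mathbb Z$. Let $\Delta(t)$ be the total variation distance between the laws of $(X+t,B)$ and $(X,B)$. Suppose that a finite set $U\subset\mathbb Z$ contains $0$, that $\Delta\le\rho$ on $U$, and that $\rho\ln|U|\le1$. Then, with $C_2=2e^6$,*

$$
|U|\le1+C_2\,\rho\,e^{H(X\mid B)}.
$$

*Proof.* We may assume $u=|U|-1\ge1$. Then $\rho>0$, because $X$ has finite support. Write $\nu_b(k)=\Pr(X=k\mid B=b)$.

For an integer $m\ge1$, let $S=U+\dots+U$ with $m$ summands. The inequality $|A+A'|\ge|A|+|A'|-1$ for nonempty finite sets of integers gives $|S|\ge mu$. Since $\Delta$ is subadditive, $\Delta\le m\rho$ on $S$.

The average of $\nu_b(k+t)$ over $t\in S$ is at most $1/(mu)$. By convexity of the positive part,

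$$
\sum_{b,k}\Pr(B=b)\Big(\nu_b(k)-\frac1{mu}\Big)_+
\le\frac1{|S|}\sum_{t\in S}\sum_{b,k}\Pr(B=b)\big(\nu_b(k)-\nu_b(k+t)\big)_+\le m\rho.
$$

It follows that $\Pr(\nu_B(X)\ge2/(mu))\le2m\rho$.

Put $Z=u\,\nu_B(X)/(2\rho)$, so that $\Pr(Z\ge1/(m\rho))\le2m\rho$. Taking $m=\lceil1/(t\rho)\rceil$ gives

$$
\Pr(Z\ge t)\le
\begin{cases}4/t,&0<t\le1/\rho,\\ 2\rho,&t>1/\rho.\end{cases}
$$

Since $Z\le u/\rho$, we conclude that

$$
\ln\frac u{2\rho}-H(X\mid B)=\mathbb E\ln Z\le\int_1^\infty\Pr(Z\ge t)\,\frac{dt}t\le4+2\rho\ln u\le6.\qquad∎
$$

We also use a standard continuity estimate. Suppose that $b,b'$ take values in $\{1,\dots,N\}$, and that the laws of $(b,Z)$ and $(b',Z')$ are within $t\le1/2$ in total variation. Then

$$
|I(b;Z)-I(b';Z')|\le2t\ln N+2H_{\rm bin}(t), \tag{11}
$$

where $H_{\rm bin}$ is binary entropy. To see this, couple the pairs so that they agree on an event $E$ of probability at least $1-t$. Put $G=\Pr(E)H(b\mid Z,E)$. Both $H(b\mid Z)$ and $H(b'\mid Z')$ lie between $G$ and $G+t\ln N+H_{\rm bin}(t)$. The same argument applies to $H(b)$ and $H(b')$.

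Now let $d=1$, and write

$$
x=\frac{\theta+i}{P},\qquad\theta\in[0,1),\quad i\in\{0,\dots,P-1\}.
$$

The variables $\theta$ and $i$ are independent and uniform, and $y=(\theta+i+j)/Q$. Let $k$ be an independent uniform element of $J=\{P,\dots,Q-1\}$. Put

$$
z=\frac{\theta+k}{Q},\qquad c'\sim f(z).
$$

Then $z$ is uniform on $[\lambda^n,1)$. We compare $H(k\mid\theta,c')$ with $H(i\mid\theta,c)$ in both directions.

**Step 1: an upper bound by data processing.** The chain rule gives

$$
\begin{aligned}
H(i\mid\theta,c)&=\ln P-I(c;x)+I(c;\theta),\\
H(k\mid\theta,c')&=\ln|J|-I(c';z)+I(c';\theta).
\end{aligned}
$$

The laws of $(c,x)$ and $(c',z)$ are within $\lambda^n$ in total variation. By (11), $I(c';z)=I(c;x)+o(1)$.

Next draw $\hat c\sim h_j(c)$. Since $j$ is independent of $(\theta,c)$, data processing gives $I(\hat c;\theta)\le I(c;\theta)$.

By Lemma 1, the laws of $y$ and $z$ are within $\lambda^n$. Also, $\theta=\{Qy\}=\{Qz\}$. Replacing $z$ by $y$, and then $f(y)$ by $h_j(c)$, shows that the laws of $(c',\theta)$ and $(\hat c,\theta)$ are within $\lambda^n+\eta\le2\lambda^n$. By (11), $I(c';\theta)\le I(c;\theta)+o(1)$. Therefore

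$$
H(k\mid\theta,c')+\ln\lambda^n\le H(i\mid\theta,c)+o(1). \tag{12}
$$

**Step 2: accurate predictions give approximate periods.** Write $F_\theta(m)=f((\theta+m)/Q)$. For every triple $(\theta,i,c)$, define the local error

$$
\epsilon(\theta,i,c)=\frac1Q\sum_{j=0}^{Q-1}\mathrm{TV}\big(F_\theta(i+j),h_j(c)\big)+\lambda^n\Big|\frac{\theta+i}P-\zeta(c)\Big|.
$$

Its expectation is $\eta+\lambda^n\delta=\lambda^n\xi$.

Let $\Delta_\theta$ be the function of Lemma 3 for the law of $(k,c')$ given $\theta$. We claim that, for all $\theta,c,i,i'$,

$$
\Delta_\theta(i'-i)\le2\epsilon(\theta,i,c)+2\epsilon(\theta,i',c). \tag{13}
$$

Put $t=i'-i$. Accounting separately for the two ends of $J$ gives

$$
|J|\,\Delta_\theta(t)\le|t|+\sum_{m:\ m,\,m+t\in J}\mathrm{TV}\big(F_\theta(m),F_\theta(m+t)\big).
$$

For each $m$ in the sum, $j=m-i$ lies in $\{0,\dots,Q-1\}$ and $m+t=i'+j$. Bound that term by the triangle inequality through $h_j(c)$. Also,

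$$
|t|\le Q\lambda^n\Big(\Big|\frac{\theta+i}P-\zeta(c)\Big|+\Big|\frac{\theta+i'}P-\zeta(c)\Big|\Big).
$$

Hence $|J|\Delta_\theta(t)\le Q\big(\epsilon(\theta,i,c)+\epsilon(\theta,i',c)\big)$. Since $|J|\ge Q/2$, this proves (13).

**Step 3: few positions have small error.** Let $H_\theta$ be the conditional entropy of $k$ given $c'$ at a fixed value of $\theta$. Put $W_\theta=\lambda^ne^{H_\theta}$. Since $H_\theta\ge\ln|J|-\ln N$, we have

$$
W_\theta\ge P/(2N)\ge10.
$$

For each $(\theta,c)$, rank the $P$ positions by increasing local error, breaking ties by index. Let $R\in\{1,\dots,P\}$ be the rank of the sampled position $i$, and let $\epsilon$ be its local error. Call the sample *good* if $\epsilon\le1/(4\ln P)$. By Markov's inequality, it is bad with probability $\omega\le4\lambda^n\ln P$.

For a good sample, let $U$ consist of the differences $i'-i$ for positions $i'$ of rank at most $R$. Then $0\in U$ and $|U|=R$. By (13), $\Delta_\theta\le4\epsilon$ on $U$. Lemma 3 applies with $\rho=4\epsilon$ and gives

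$$
R\le1+4C_2\,\epsilon\,e^{H_\theta}\le W_\theta\Big(\frac1{10}+4C_2\lambda^{-n}\epsilon\Big). \tag{14}
$$

Set $\tilde R=R$ on good samples and $\tilde R=1$ on bad ones. Then $\tilde R$ is always bounded by the right side of (14).

**Step 4: combining the bounds.** On a good sample, $(\theta,c,\tilde R)$ determines $i$. Thus

$$
H(i\mid\theta,c)\le H(\tilde R\mid\theta)+H_{\rm bin}(\omega)+\omega\ln P=H(\tilde R\mid\theta)+o(1).
$$

A positive integer random variable with mean $M$ has entropy at most $1+\ln M$, by comparison with the geometric distribution. Apply this given $\theta$, and then use (14) and Jensen's inequality:

$$
H(\tilde R\mid\theta)\le1+\mathbb E\ln W_\theta+\ln\Big(\frac1{10}+4C_2\xi\Big).
$$

By (12), $\mathbb E\ln W_\theta\le H(i\mid\theta,c)+o(1)$. The entropies cancel, leaving

$$
0\le1+\ln\Big(\frac1{10}+4C_2\xi\Big)+o(1).
$$

Since $1/e>3/10$, we obtain $\xi\ge1/(20C_2)$ for large $N$. ∎

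### Proof of Corollary 3

The upper bound is Theorem 1. For $\alpha\le1$, the lower bound follows from Theorem 2.

For $\alpha>1$, place a cube of side $N^{-1/d}/2$ around each point $\zeta(c)$ of Lemma 2. These cubes cover at most half of $\mathcal U$. Outside them, $\|x-\zeta(c)\|_1\ge N^{-1/d}/4$ for every $c$. Hence $CL_r\ge\delta\ge N^{-1/d}/8$. ∎

### Proof of Proposition 4

Fix an item, and rescale the first coordinate so that the cell boundaries are $0,1,\dots,m$. The image of interval $i$ is $[b+ip/q,\ b+(i+1)p/q]$ for some real $b$.

Remove a piece of length $1/(2q)$ from each end of this image. What remains has length $(p-1)/q\ge1/q$. Among any $q$ consecutive indices, the numbers $ip/q$ run through all multiples of $1/q$ modulo $1$. So for at least one of these indices, the shortened image contains a cell boundary.

On any product cell with that first index, each next code occurs with probability at most $1-1/(2p)$. Every predictor therefore has loss at least $1/(2p)$ there. Such cells make up a fraction at least $\lfloor m/q\rfloor/m\ge1/(2q)$ of the state space, which gives $L_{\mathcal P}\ge1/(4pq)$. ∎
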